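\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{\bf Learning Poisson log-normal models in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Poisson log-normal distribution underlies much of the model-based dimension reduction of count data. Its likelihood has no closed form, and its moment estimators have variances that are exponential in the latent variance. We show that every Poisson log-normal distribution can be estimated in total variation, with sample size and running time polynomial in the dimension, the inverse accuracy and the size of the parameters on the logarithmic scale. Nothing is assumed about the rank or conditioning of the latent covariance matrix, or about how often two counts are positive together. The estimator combines moments of harmonic numbers with linear estimating equations that are chosen adaptively by the ellipsoid method. In contrast, we prove that finding the smallest latent dimension that fits the distribution is NP-hard. As a by-product, we obtain a polynomial-time method for rectified normal distributions with means of either sign and exponentially large condition numbers.
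\end{abstract}

\noindent%
{\it Keywords:} Poisson PCA, total variation distance, Stein's identity, ellipsoid method, order determination, censored normal distribution

\section{Introduction}

Tables of species abundances, sequencing reads and word frequencies often contain both a large share of zeros and counts that range over many orders of magnitude. A standard description of such data is the Poisson log-normal (PLN) model of \cite{aitchison1989}, where the observed count vector $x = (x_1, \ldots, x_p)^\top$ is generated as
\begin{align}\label{eq:model}
    y \sim \mathcal{N}_p(\mu, \Sigma), \qquad x_j \mid y \sim \mathrm{Po}(e^{y_j}) \quad \mbox{independently for } j = 1, \ldots, p.
\end{align}
Taking $\Sigma$ to have low rank gives probabilistic Poisson PCA \citep{chiquet2018}. Requiring in addition that
\begin{align}\label{eq:kronecker}
    \Sigma = \tau^2 (U_2 \Lambda_2 U_2^\top) \otimes (U_1 \Lambda_1 U_1^\top)
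\end{align}
gives the vectorized form of the model for count matrices proposed by \cite{virta2023}. See \cite{agyapong2026} for a recent empirical assessment of PLN models. This work is concerned with the basic question of whether the model can always be fitted with polynomial amounts of data and computation.

The difficulty is that the likelihood is a $p$-dimensional integral, and it is not log-concave in the parameters. Variational methods optimize a surrogate instead \citep{hall2011, chiquet2018}. Monte Carlo methods perform a local search on the full or a composite likelihood \citep{batardiere2025, stoehr2024}. Methods that treat the latent variables as parameters have strong guarantees for incoherent low-rank signals observed in many variables, see, e.g., \cite{huang2026}. \cite{virta2023} avoid the likelihood altogether and give closed-form moment estimators that are root-$n$ consistent. However, the asymptotic variance of their estimator of a latent variance $v$ grows as $e^{4v}$. Adding moments does not remove the problem: we show in Appendix \ref{sec:moments} that every smooth function of sample moments has asymptotic variance at least $e^v$ when $p = 1$ and $v \geq 4$.

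Our main result is that \textit{every} distribution of the form \eqref{eq:model} can be estimated to total variation error $\varepsilon$ with sample size and running time polynomial in $p$, $1/\varepsilon$ and $L$, where $L$ bounds the entries of $\mu$ and $\Sigma$. The counts themselves may be as large as $e^L$. The matrix $\Sigma$ may be singular, as it is in Poisson PCA, and there may be pairs of variables that are practically never positive together. We also show that the result cannot be extended to the estimation of the latent dimension. Unless $\mathrm{NP} = \mathrm{RP}$, no polynomial-time method gives the same guarantee while returning a covariance matrix whose rank is at most the true one. Both results depend on the fact that zeros can hide parts of $\Sigma$, a phenomenon that is absent from normal PCA.

The closest earlier guarantees that we know of concern censored normal data. For large latent variances, observing $x$ is nearly the same as observing the positive part of $y$, that is, the output of a one-layer ReLU network. \cite{wu2019} estimate this distribution in polynomial time when $\mu \geq 0$, with a sample size polynomial in the condition number of $\Sigma$, and leave negative means open. \cite{bhattacharyya2025} allow more general censoring but assume that each pair of coordinates is seen together with non-negligible probability. \cite{jalal2023} obtain a logarithmic dependence on the condition number for maximum likelihood, in a bound that concerns the sample size. Our theorem yields a polynomial-time method for the rectified model that needs neither the sign condition nor the pair condition, and whose cost is polynomial in the logarithm of the condition number.

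Several of our tools are classical. Matching one bivariate summary for each latent covariance is the idea behind polychoric correlation \citep{olsson1979}, and nearly unbiased estimates of the log-intensities were used in Poisson PCA by \cite{kenney2021}. We split counts by Poisson thinning, see \cite{neufeld2024}. Integration by parts as a source of estimating equations is familiar from score matching \citep{hyvarinen2005}, and the repeated refinement of a preconditioner resembles the method of \cite{kamath2019} for fully observed normal data. The main new step is a family of equations that are linear in $(\mu, \Sigma)$, are unaffected by the selection of the large counts, and certify closeness in total variation.

Section \ref{sec:notation} collects notation and standard identities. Section \ref{sec:main} presents the estimator and the hardness result, and Section \ref{sec:examples} gives examples, including the matrix model \eqref{eq:kronecker}. Censored normal data are treated in Section \ref{sec:censored}, and Section \ref{sec:discussion} lists some open questions. All proofs are in the appendices.

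\section{Notation and some preliminaries}\label{sec:notation}

We view $\theta = (\mu, \Sigma)$ as a point of $\mathbb{R}^q$, $q := p(p+3)/2$, and write $P_\theta$ for the distribution of $x$ in \eqref{eq:model}. For $L \geq 2$, let
\begin{align*}
    \Theta_L := \{ (\mu, \Sigma) : \Sigma \succeq 0, \ |\mu_j| \leq L, \ \Sigma_{jj} \leq L \mbox{ for all } j \},
\end{align*}
where $\succeq$ is the positive semi-definite order. The true parameter is $\theta^* = (\mu^*, \Sigma^*)$, and $\E^*$ denotes the corresponding expectation. We put $\lambda_j := e^{y_j}$,
\begin{align*}
    \pi_{jk}(\theta) := P_\theta(x_j \geq 1, x_k \geq 1) \quad \mbox{and} \quad \pi_j(\theta) := \pi_{jj}(\theta).
\end{align*}
The standard basis vectors are $e_1, \ldots, e_p$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\| \cdot \|$ and $\| \cdot \|_F$, and $\langle A, B \rangle := \tr(A^\top B)$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

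For a function $\phi$ of the counts, define
\begin{align*}
    D_j \phi(x) := x_j \{ \phi(x) - \phi(x - e_j) \},
\end{align*}
which is zero when $x_j = 0$. If $\phi$ grows at most polynomially, then
\begin{align}\label{eq:poisson_derivative}
    \frac{\partial}{\partial y_j} \E \{ \phi(x) \mid y \} = \E \{ D_j \phi(x) \mid y \}.
\end{align}
We use two identities for smooth functions $g$ of $y \sim \mathcal{N}_p(\mu, \Sigma)$ whose derivatives grow at most exponentially. Both hold also for singular $\Sigma$. The first is Stein's identity,
\begin{align}\label{eq:stein}
    \E \{ (y - \mu) g(y) \} = \Sigma \, \E \{ \nabla g(y) \}.
\end{align}
The second is due to \cite{price1958}: the derivative of $\E g(y)$ along a segment of parameters with direction $(\nu, \Delta)$ is $\E \{ \nu^\top \nabla g + \langle \Delta, \nabla^2 g \rangle / 2 \}$. Combined with \eqref{eq:poisson_derivative}, it gives
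\begin{align}\label{eq:price}
    \frac{d}{dt} \E_{\theta + t (\nu, \Delta)} \phi(x) = \E_{\theta + t (\nu, \Delta)} \Big\{ \sum_j \nu_j D_j \phi + \frac{1}{2} \sum_{j,k} \Delta_{jk} D_j D_k \phi \Big\}.
\end{align}
Note that $D_j D_k \phi(x) = 0$ unless both $x_j \geq 1$ and $x_k \geq 1$.

Assigning each counted unit uniformly at random to one of three groups splits $x$ as $x^{(1)} + x^{(2)} + x^{(3)}$. Given $y$, the three parts are independent and have independent $\mathrm{Po}(\lambda_j/3)$ coordinates. The identity \eqref{eq:poisson_derivative} holds for each part.

From the ellipsoid method we need the \textit{shallow cut} lemma \citep[Section 3.3]{gls1988}. For a unit vector $a \in \mathbb{R}^q$, the set $\{ z : |z| \leq 1, \ a^\top z \leq 1/(2q) \}$ is contained in an explicitly computable ellipsoid whose volume is at most $e^{-c/q}$ times that of the unit ball.

In upper bounds, running time counts arithmetic operations, evaluations of elementary functions and harmonic numbers, and draws of standard univariate random variables. These can be carried out to a prescribed precision in time polynomial in the number of digits involved, see \cite{devroye1986} for the sampling methods. We do not track rounding errors.

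\section{Fitting the Poisson log-normal model}\label{sec:main}

\subsection{The main result}

Under $\theta^* \in \Theta_L$ a typical count has $O(L)$ digits, so polynomial dependence on $L$ is the natural requirement.

\begin{theorem}\label{theo:main}
There are an absolute constant $C$ and an algorithm with the following property. Let $p \geq 1$, $L \geq 2$, $\varepsilon \in (0, 1/2)$ and $\theta^* \in \Theta_L$. Given $L$, $\varepsilon$ and $(pL/\varepsilon)^C$ independent observations from $P_{\theta^*}$, the algorithm runs in time polynomial in $pL/\varepsilon$ and returns $\hat{\theta} \in \Theta_L$ such that
\begin{align*}
    \TV(P_{\hat{\theta}}, P_{\theta^*}) \leq \varepsilon
\end{align*}
with probability at least $1 - \varepsilon$.
\end{theorem}

The theorem cannot be obtained by estimating every entry of $\Sigma$ to polynomial accuracy. As the examples in Section \ref{sec:examples} show, some entries may not be estimable at all, while some linear combinations of entries must be found with exponentially small error. The algorithm therefore has two stages. The first confines $\theta^*$ to a convex set on which the coarse features of the distribution are nearly constant. The second searches within this set for the fine structure.

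Throughout, $N$ is the smallest integer that exceeds both $pL/\varepsilon$ and a sufficiently large absolute constant. We write
\begin{align*}
    a \lesssim b \quad \mbox{if} \quad a \leq N^C b \mbox{ for an absolute constant } C.
\end{align*}
The algorithm uses a tolerance $\eta := N^{-C_0}$. The absolute constant $C_0$ is chosen last, and the exponents hidden in $\lesssim$ do not depend on it.

\subsection{Harmonic moments}\label{subsec:harmonic}

Let $H(m) := 1 + 1/2 + \cdots + 1/m$, with $H(0) := 0$. This transformation grows logarithmically and satisfies $D_j H(x_j) = 1\{x_j \geq 1\}$. Hence the function $h(y_j) := \E \{ H(x_j^{(1)}) \mid y \}$ has the derivative $h'(y_j) = 1 - e^{-\lambda_j/3}$. We define the \textit{harmonic moments}
\begin{align*}
    a_j(\theta) &:= \E_\theta H(x_j^{(1)}) = \E_\theta h(y_j), \\
    b_{jk}(\theta) &:= \E_\theta \{ H(x_j^{(1)}) H(x_k^{(2)}) \} = \E_\theta \{ h(y_j) h(y_k) \}.
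\end{align*}
They determine stably the covariance of every pair of variables that is positive together often enough.

\begin{lemma}\label{lem:stability}
Let $\theta, \tilde{\theta} \in \Theta_L$, and let $\pi_j$ and $\pi_{jk}$ be evaluated at $\theta$.
\begin{itemize}
    \item[i)] If $a_j$ and $b_{jj}$ differ by at most $s$ between $\theta$ and $\tilde{\theta}$, then
    \[ |\mu_j - \tilde{\mu}_j| + |\Sigma_{jj} - \tilde{\Sigma}_{jj}| \leq (L/\pi_j)^C s. \]
    \item[ii)] If $j \neq k$ and the same holds also for $a_k$, $b_{kk}$ and $b_{jk}$, then
    \[ \pi_{jk} |\Sigma_{jk} - \tilde{\Sigma}_{jk}| \leq \{ L/(\pi_j \pi_k) \}^C s. \]
\end{itemize}
\end{lemma}

The lemma already gives a simple estimator. For each set of one or two coordinates, search a $(1/n)$-net of the corresponding parameters for the point whose harmonic moments, computed by quadrature to accuracy $1/n$, are closest in the maximum norm to the sample versions. Take $\hat{\mu}_j$ and $\hat{\Sigma}_{jj}$ from the univariate fits and $\hat{\Sigma}_{jk}$ from the bivariate ones.

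\begin{theorem}\label{theo:harmonic}
Let $\theta^* \in \Theta_L$, $\delta \in (0, 1)$ and $n \geq \log(2p/\delta)$. With probability at least $1 - \delta$, for all $j$ and $k$,
\begin{align*}
    |\hat{\mu}_j - \mu^*_j| + |\hat{\Sigma}_{jk} - \Sigma^*_{jk}| \leq \left\{ \frac{L}{\pi_{jk}(\theta^*)} \right\}^C \sqrt{\frac{\log(2p/\delta)}{n}}.
\end{align*}
\end{theorem}

For Theorem \ref{theo:main} we need a confidence set that also covers the pairs with small $\pi_{jk}$. Variables that are almost always zero can be removed at the outset, as shown in the proof of the theorem. We therefore assume until the end of Section \ref{subsec:algorithm} that $\pi_j(\theta^*) \geq \varepsilon/(100p)$ for all $j$.

\begin{lemma}\label{lem:box}
With sample size and time polynomial in $N$, one can compute a set $\mathcal{C}$, the intersection of $\Theta_L$ with a box, such that the following hold with probability at least $1 - N^{-2}$. The set $\mathcal{C}$ contains all points of $\Theta_L$ within distance $e^{-3N}$ of $\theta^*$. Moreover, for all $\theta \in \mathcal{C}$, all $(\nu, \Delta) \in \mathcal{C} - \mathcal{C}$ and all $j, k$,
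\begin{align}\label{eq:box}
    |\nu_j| \leq \eta, \qquad |\Delta_{jj}| \leq \eta, \qquad \pi_{jk}(\theta) |\Delta_{jk}| \leq \eta.
\end{align}
\end{lemma}

By \eqref{eq:price} and \eqref{eq:box}, $\E_\theta \phi$ is almost constant on $\mathcal{C}$ whenever $D_j \phi$ and $D_j D_k \phi$ are polynomially bounded. This does not cover all bounded $\phi$, because a large count $x_j$ reveals $y_j$ to within $x_j^{-1/2}$.

\subsection{Linear estimating equations}\label{subsec:equations}

The second stage maintains an ellipsoid
\begin{align*}
    \mathcal{E} = \Big\{ \theta_0 + \sum_{i=1}^q z_i \delta_i : |z| \leq 1 \Big\}, \qquad \theta_0 = (\mu_0, \Sigma_0), \quad \delta_i = (\nu_i, \Delta_i),
\end{align*}
that contains $\theta^*$. We call $\mathcal{E}$ \textit{rounded} if $\theta_0 \pm \delta_i/(2q) \in \mathcal{C}$ for all $i$. Since the covariance matrices in $\mathcal{C}$ are positive semi-definite, a rounded ellipsoid satisfies
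\begin{align}\label{eq:domination}
    -2q \Sigma_0 \preceq \Delta_i \preceq 2q \Sigma_0, \qquad i = 1, \ldots, q.
\end{align}
Thus its center dominates the unknown $\Sigma^*$ up to a polynomial factor, however badly conditioned either matrix is. This makes it safe to use
\begin{align*}
    B := \Sigma_0 + \sum_{i=1}^q \nu_i \nu_i^\top
\end{align*}
as a preconditioner. For a count vector $x$, let $S = S(x) := \{ j : x_j \geq N \}$. Let $K(x)$ be the $p \times p$ matrix that equals
\begin{align}\label{eq:K}
    \{ B_{SS} + \diag(1/x_j : j \in S) \}^{-1}
\end{align}
on the block $S \times S$ and is zero elsewhere, and put $\| a \|_x := \{ a^\top K(x) a \}^{1/2}$. Informally, $K(x)$ is the current guess for the precision matrix of the logarithms of the large counts.

We use the following \textit{test functions} $f(x, y) \in \mathbb{R}^p$, where $i \leq q$, $k \leq p$ and $A_i(x) := K(x) \Delta_i K(x)$:
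\begin{itemize}
    \item[(F1)] $f = A_i(x) (y - \bar{\mu}) - \sum_l D_l A_i(x) \bar{\Sigma} e_l$, for $(\bar{\mu}, \bar{\Sigma}) \in \{ \theta_0, \theta_0 + \delta_1, \ldots, \theta_0 + \delta_q \}$,
    \item[(F2)] $f = K(x) \nu_i$,
    \item[(F3)] $f = \min(x_k, N) K(x) \Delta_i e_k$.
\end{itemize}
Each test function is affine in $y$. Its coefficient matrix $A(x)$ is $A_i(x)$ in (F1) and zero otherwise. With $D_l$ acting on the argument $x$, define
\begin{align*}
    \Psi_{f, \theta}(x, u, w) &:= (u - \mu)^\top f(x, w) - \langle \Sigma, A(x) \rangle - \sum_l (\Sigma e_l)^\top D_l f(x, w), \\
    R_f(\theta) &:= \E^* \Psi_{f, \theta}(x^{(1)}, y, y).
\end{align*}
The function $R_f$ is affine in $\theta$. It involves the unobserved $y$ twice, and we replace the two occurrences with the conditionally independent estimates
\begin{align*}
    u_j^{(r)} := H(x_j^{(r)}) - \gamma_{\mathrm{E}} + \log 3, \qquad r = 2, 3,
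\end{align*}
where $\gamma_{\mathrm{E}}$ is Euler's constant. These are badly biased at small intensities, but $K(x^{(1)})$ almost never gives weight to such coordinates.

\begin{lemma}\label{lem:equations}
Let $\mathcal{E}$ be rounded and contain $\theta^*$, and let $f$ be a test function.
\begin{itemize}
    \item[i)] We have $R_f(\theta^*) = 0$, and $|R_f(\theta)| \lesssim e^{2L} |\theta - \theta^*|$ for all $\theta$.
    \item[ii)] For $\theta \in \mathcal{E}$, the variable $\Psi := \Psi_{f, \theta}(x^{(1)}, u^{(2)}, u^{(3)})$ satisfies $\E^* \Psi^2 \lesssim 1$ and $|\E^* \Psi - R_f(\theta)| \lesssim 2^{-N/2}$.
\end{itemize}
\end{lemma}

Consequently, any $R_f$ that varies appreciably over $\mathcal{E}$ lets us discard a part of $\mathcal{E}$. The next two lemmas show that if there is no such $f$, then the center of $\mathcal{E}$ is already a good estimate. Write $\rho_i(x) := \| K(x)^{1/2} \Delta_i K(x)^{1/2} \|_F$.

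\begin{lemma}\label{lem:thin}
Let $\mathcal{E}$ be rounded and contain $\theta^*$. Assume that $|R_f(\theta_0 + \delta_i) - R_f(\theta_0)| \leq 2 \eta$ for all test functions $f$ and all $i$. Then, with $x^{(1)}$ in the role of $x$, for all $i$ and $k$,
\begin{align}\label{eq:thin}
    \E^* \rho_i^2 \lesssim \eta, \qquad \E^* \| \nu_i \|_x^2 \lesssim \eta^{1/2}, \qquad \E^* \big( 1\{ x_k \geq 1 \} \| \Delta_i e_k \|_x^2 \big) \lesssim \eta^{1/4}.
\end{align}
\end{lemma}

\begin{lemma}\label{lem:tv}
Under the assumptions of Lemma \ref{lem:thin}, if \eqref{eq:box} holds and $\theta^* \in \mathcal{C}$, then $\TV(P_{\theta_0}, P_{\theta^*}) \lesssim \eta^{1/8}$.
\end{lemma}

The form of (F1) deserves a comment. If the set $S$ were independent of $y$, its first term would suffice. However, $S$ is selected by $y$, and it can take exponentially many values, so that no pattern need appear twice in the sample. The second term cancels the effect of this selection exactly when $(\bar{\mu}, \bar{\Sigma}) = \theta^*$. We do not know $\theta^*$, but (F1) is affine in $(\bar{\mu}, \bar{\Sigma})$, so the ideal test function lies in the span of the $q + 1$ listed ones.

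\subsection{The algorithm}\label{subsec:algorithm}

Compute $\mathcal{C}$ as in Lemma \ref{lem:box}, and let $\mathcal{E}$ be the ball of radius $L \sqrt{q}$ about the origin. Then repeat the following steps.
\begin{enumerate}
    \item If one of the points $\theta_0 \pm \delta_i/(2q)$ lies outside $\mathcal{C}$, separate it from $\mathcal{C}$ by a hyperplane, make a shallow cut and return to the beginning of this step.
    \item Using fresh observations, compute for each test function $f$ the sample mean $\hat{R}_f(\theta)$ of $\Psi_{f, \theta}(x^{(1)}, u^{(2)}, u^{(3)})$. Let $g_f \in \mathbb{R}^q$ have the entries $\hat{R}_f(\theta_0 + \delta_i) - \hat{R}_f(\theta_0)$.
    \item If $|g_f| \leq \eta$ for all $f$, stop and return $\theta_0$.
    \item Otherwise choose $f$ with $|g_f| > \eta$, changing its sign if necessary so that $\hat{R}_f(\theta_0) \geq 0$. Make the shallow cut $g_f^\top z \leq |g_f|/(2q)$.
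\end{enumerate}
The separation in Step 1 requires only checking the linear constraints and testing a matrix for positive semi-definiteness. The likelihood is never evaluated. Each round has only polynomial statistical accuracy, but this accuracy is relative to the current ellipsoid, which is how exponentially small errors are eventually reached.

\subsection{Dimension estimation}\label{subsec:dimension}

Let $\Theta_{L, d}$ be the set of $\theta \in \Theta_L$ with $\mathrm{rank}(\Sigma) \leq d$, that is, the Poisson PCA model with $d$ latent variables. The estimate in Theorem \ref{theo:main} need not belong to $\Theta_{L,d}$ even when $\theta^*$ does. There is no statistical reason for this. By \eqref{eq:price}, the model $\Theta_{L,d}$ has an $\varepsilon$-net in total variation whose cardinality has polynomially bounded logarithm, so a minimum distance estimator \citep{devroye2001} succeeds with a polynomial sample size. The obstacle is computational.

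\begin{theorem}\label{theo:hard}
There is an absolute constant $C$ for which the following hold with $L = 2p^2$.
\begin{itemize}
    \item[i)] Given $d$ and $\theta \in \Theta_L$ with integer entries, it is NP-hard to decide whether
    \[ \inf_{\tilde{\theta} \in \Theta_{L,d}} \TV(P_\theta, P_{\tilde{\theta}}) \]
    is at most $e^{-p}$ or at least $2 p^{-C}$.
    \item[ii)] Unless $\mathrm{NP} = \mathrm{RP}$, no algorithm that runs in time polynomial in $p$ can, given $d$ and observations from an arbitrary $\theta^* \in \Theta_{L,d}$, return with probability at least $2/3$ a point $\hat{\theta} \in \Theta_{L,d}$ with $\TV(P_{\hat{\theta}}, P_{\theta^*}) \leq p^{-C}$.
\end{itemize}
\end{theorem}

The proof uses pairs of mutually exclusive variables to hide selected entries of $\Sigma$. This turns dimension estimation into a variant of minimum rank factor analysis, a problem whose hardness was established by \cite{tuncel2023}. We give a direct reduction from vertex cover for the variant that is needed here.

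\section{Examples}\label{sec:examples}

\subsection{Two bivariate models}

Let first $\mu = (L, L)^\top$, and compare $\Sigma = 1_2 1_2^\top$ with $\Sigma = 1_2 1_2^\top + e^{-L/2} I_2$. The difference $\log x_1 - \log x_2$ is of order $e^{-L/2}$ in the first model and of order $e^{-L/4}$ in the second. Thus the total variation distance tends to one as $L \rightarrow \infty$, although the parameters are exponentially close.

Let next $y_\pm = -T \pm T z + w_\pm$, where $z$ is standard normal and independent of the standardized bivariate normal pair $(w_+, w_-)$. Then $\E(x_+ x_-) \leq e^{2 - 2T}$. By \eqref{eq:price}, moving the correlation of $w_+$ and $w_-$ from $-1$ to $1$ changes the distribution of the counts by only $O(e^{-2T})$. Both phenomena can occur in the same model, along directions that involve many variables and depend on which counts are positive.

\subsection{Matrix Poisson PCA}

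Consider the model \eqref{eq:kronecker} for $p_1 \times p_2$ count matrices, with orthonormal loadings and $\tr(\Lambda_1) = p_1$, $\tr(\Lambda_2) = p_2$. \cite{virta2023} recover the left loadings and their number $d_1$ from $S_1 = \tau^2 U_1 \Lambda_1 U_1^\top$, which is the average of the $p_2$ diagonal blocks of $\Sigma$. Let $\hat{S}_1$ be the same average computed from the estimator of Theorem \ref{theo:harmonic}. If $\pi_{jk} \geq \alpha$ for all pairs of cells in a common column, then, with probability at least $1 - \delta$,
\begin{align*}
    \| \hat{S}_1 - S_1 \| \leq r_n := p_1 (L/\alpha)^C \sqrt{\log(2 p_1 p_2/\delta)/n}.
\end{align*}
By Weyl's inequality, $d_1$ then equals the number of eigenvalues of $\hat{S}_1$ above $r_n$, as soon as the smallest positive eigenvalue of $S_1$ exceeds $2 r_n$. If $\mu \geq 0$, one can always take $\alpha = c/L$, since any two coordinates of $y - \mu$ both lie in $[-1, 1]$ with probability at least $c/L$. Hence the hardness in Theorem \ref{theo:hard} does not arise when the variables occur together, and in that case the first stage alone removes the exponential cost of ordinary moments.

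\section{Modification for censored normal data}\label{sec:censored}

Let $z \sim \mathcal{N}_p(m, V)$, and assume that only the coordinate-wise positive part $z_+$ is observed. This is the multivariate Tobit model, or rectified normal distribution. It can be reduced to the PLN model by generating artificial counts.

\begin{theorem}\label{theo:censored}
Let $R \geq 2$ and $\varepsilon \in (0, 1/2)$. Assume that $|m_j| \leq R$ and $1/R \leq V_{jj} \leq R$ for all $j$, and that $V \succeq e^{-R} I_p$. With sample size and time polynomial in $pR/\varepsilon$, one can construct a polynomial-time sampler whose distribution is, with probability at least $1 - \varepsilon$, within total variation distance $\varepsilon$ of that of $z_+$.
\end{theorem}

The means may have either sign, and the condition number may be exponential in $R$.

\section{Discussion}\label{sec:discussion}

We have shown that the PLN distribution can always be estimated in polynomial time, whereas a representation of it with the fewest latent variables cannot, unless $\mathrm{NP} = \mathrm{RP}$. Theorem \ref{theo:main} is a result on tractability. The degree of the polynomial given by the proof is large, and we have not studied the algorithm numerically. The harmonic moment estimator is the part most likely to be of direct practical use.

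Three questions are left open. The first is whether a polynomial-time method can attain a sample size close to $p^2/\varepsilon^2$. The second is whether one can efficiently fit a model whose rank is within a constant factor of the true rank, which Theorem \ref{theo:hard} does not exclude. The third concerns the zero-inflated model of \cite{virta2023}, for which one would first need a version of Lemma \ref{lem:stability} with three marginal parameters.

\appendix

\section{Variance of moment estimators for $p = 1$}\label{sec:moments}

The following calculation is a quantitative counterpart of the fact that the log-normal distribution is not determined by its moments \citep{heyde1963}. Let $p = 1$ and $v := \Sigma \geq 4$. Consider an estimator of $v$ that is a differentiable function of finitely many sample moments and is consistent in a neighborhood of the true parameter. By the delta method, its asymptotic variance is $\E \phi(x)^2$ for a polynomial $\phi$ with $\E \phi = 0$. Consistency gives $\partial_v \E \phi = 1$, where $\phi$ is held fixed in the differentiation.

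The function $\E(\phi \mid y)$ is a polynomial in $e^y$, so it is a finite sum $\sum_{k \geq 0} c_k g_k$ with $g_k := \exp\{ k(y - \mu) - k^2 v \}$. We have $\E(g_k g_l) = e^{-(k-l)^2 v/2}$. This Gram matrix has unit diagonal and off-diagonal row sums below $1/2$, and therefore $\E \phi^2 \geq \sum_k c_k^2/2$. On the other hand, Price's identity and the Cauchy--Schwarz inequality give
\begin{align*}
    1 = \Big( \sum_k c_k \frac{k^2}{2} e^{-k^2 v/2} \Big)^2 \leq \frac{e^{-v}}{2} \sum_k c_k^2.
\end{align*}
Hence the asymptotic variance is at least $e^v$, whatever the value of $\mu$ and the number of moments used.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
With $\ell = e^y/3$, we have $h' = 1 - e^{-\ell}$ and $h'' = \ell e^{-\ell}$. It follows that
\begin{align*}
    0 \leq h'' \leq h' \leq 1, \qquad |h'''| \leq 1, \qquad h' \leq h \leq C (1 + y_+) h'.
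\end{align*}
Moreover, $(h''/h')' = \ell/(e^\ell - 1) - \{ (\ell/2)/\sinh(\ell/2) \}^2 \geq -1$, so $y + h''/h'$ is non-decreasing.

For \textit{i)}, drop the index $j$ and regard $a = \E h$ and $b = \E h^2$ as functions of $\mu$ and $v = \Sigma_{jj}$ on the region $\mu \leq 3L$, $0 \leq v \leq L$. There, the Cauchy--Schwarz inequality gives $a^2 \leq C L^2 \E h'$. Hence
\begin{align*}
    \partial_\mu a = \E h' \geq \kappa := c \pi^2/L^2 \quad \mbox{wherever } a \geq \pi/6,
\end{align*}
and we may take $\kappa \leq \pi/6$. At $\theta$ we have $a \geq \E h' \geq \pi/3$. The claim is trivial if $s > \kappa$. Otherwise, changing $\tilde{\mu}$ by at most $s/\kappa$ moves $(\tilde{\mu}, \tilde{v})$ onto the level curve of $a$ through $(\mu, v)$, and this changes $b$ by at most $C L s/\kappa$.

The level curve has the slope $d\mu/dv = - \E h''/(2 \E h') \in [-1/2, 0]$, so it stays in the region. Let $\E_1$ and $\mathrm{Cov}_1$ refer to the distribution of $y$ reweighted by $h'$. Along the curve,
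\begin{align*}
    \frac{db}{dv} = \E (h'^2 + h h'') - \frac{\E(h h') \E h''}{\E h'} = J \, \E h', \qquad J := \E_1 h' + \mathrm{Cov}_1(h, h''/h').
\end{align*}
Applying \eqref{eq:stein} to $(h - \E_1 h) h'$ gives $\mathrm{Cov}_1(h, y) = v J$. Two non-decreasing functions of $y$ have non-negative covariance, so
\begin{align*}
    (1 + v) J = \E_1 h' + \mathrm{Cov}_1(h, y + h''/h') \geq \E_1 h'.
\end{align*}
Thus $db/dv \geq \E (h'^2)/(1 + v) \geq \kappa^2/(1 + L)$, and $|v - \tilde{v}| \leq C L^2 s/\kappa^3$. The bound on the slope then gives the claim for $\mu$.

For \textit{ii)}, let $\beta$ be the sum of the bounds in \textit{i)} for $j$ and $k$. Let $\theta_t$, $t \in [0, 1]$, be the segment from $\theta$ to $\tilde{\theta}$, and put $\Delta := \tilde{\Sigma}_{jk} - \Sigma_{jk}$ and $g(t) := \E_{\theta_t} \{ h'(y_j) h'(y_k) \}$. Price's identity gives
\begin{align*}
    \Big| \frac{d}{dt} b_{jk}(\theta_t) - \Delta g(t) \Big| \leq C L \beta, \qquad |g'(t)| \leq 2 L g(t) + C \beta.
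\end{align*}
The first inequality yields $|\Delta| \int_0^1 g \leq s + C L \beta$, and the second yields $g(0) \leq (1 + 2L) \int_0^1 g + C \beta$. The result follows because $g(0) \geq \pi_{jk}/9$ and $|\Delta| \leq 2L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:harmonic}]
We have $H(m) \leq 1 + \log(1 + m)$. Splitting according to whether $y_j > t/2$ shows that $H(x_j)$ exceeds $t \geq CL$ with probability at most $2 e^{-c t^2/L}$. The variables whose means are the harmonic moments therefore have sub-exponential norms at most $C L^2$. By Bernstein's inequality, all sample harmonic moments are within $C L^2 \{ \log(2p/\delta)/n \}^{1/2}$ of their expectations with probability at least $1 - \delta$.

By Price's identity, each harmonic moment is $CL$-Lipschitz in the at most five parameters on which it depends. Comparison with the net point nearest to the truth shows that the moments of the selected point satisfy the same bound with a larger $C$. Now apply Lemma \ref{lem:stability}, noting that $\pi_j, \pi_k \geq \pi_{jk}$.
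\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:box}]
Let $s := \eta N^{-C_1}$ for a large absolute constant $C_1$, and estimate all harmonic moments to within $s$. For each set $\{j, k\}$ of one or two indices, take an $s$-net, in the maximum norm, of the corresponding marginal parameters in $\Theta_L$. Compute the harmonic moments of its points to within $s$. Retain the points whose moments are within $CLs$ of the estimates, where $C$ is large enough for the point nearest to the truth to be retained. Take the smallest box containing the retained points and enlarge it by $2s$ in every direction. Let $\mathcal{C}$ be the set of points of $\Theta_L$ that satisfy all these box constraints. It contains every point of $\Theta_L$ within distance $s \geq e^{-3N}$ of $\theta^*$.

By Lemma \ref{lem:stability}\textit{i)}, the sides of the boxes for $\mu_j$ and $\Sigma_{jj}$ have length $\lesssim s$. In particular, by \eqref{eq:price}, all retained points have $\pi_j \geq \pi_j(\theta^*)/2$. Fix $j \neq k$, let $\theta^+$ be the retained point with the largest $\Sigma_{jk}$, and let $w \leq 3L$ be the length of the side for $\Sigma_{jk}$. Lemma \ref{lem:stability}\textit{ii)} gives $w \, \pi_{jk}(\theta^+) \lesssim s$.

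For $\phi = 1\{ x_j \geq 1, x_k \geq 1 \}$ we have $D_j D_k \phi = 1\{ x_j = x_k = 1 \} \in [0, 1]$, and the other differences in \eqref{eq:price} are bounded by $2$. Every $\theta \in \mathcal{C}$ has $\Sigma_{jk} \leq \Sigma^+_{jk} + 2s$. Integrating \eqref{eq:price} from $\theta$ to $\theta^+$ therefore gives $\pi_{jk}(\theta) - \pi_{jk}(\theta^+) \lesssim s$. Hence $w \, \pi_{jk}(\theta) \lesssim s$, and \eqref{eq:box} holds if $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:equations}]
We first record some properties of $K$. The formula
\begin{align}\label{eq:variational}
    \| a \|_x^2 = \sup \Big\{ 2 a^\top b - b^\top B b - \sum_{j \in S} b_j^2/x_j : b \mbox{ is supported on } S \Big\}
\end{align}
shows that $K(x)$ is non-decreasing in each $x_j$ and that
\begin{align}\label{eq:K_bounds}
    K(x) \preceq \diag(x_j 1\{ x_j \geq N \}), \qquad \| B^{1/2} K(x) B^{1/2} \| \leq 1.
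\end{align}
Call a matrix function $G(x)$ \textit{tame} if $|a^\top G(x) b| \lesssim \| a \|_x \| b \|_x$ for all $a$, $b$ and $x$. By monotonicity, $G(x - e_k)$ is tame whenever $G$ is.

The matrices $D_k K$ and $D_k D_l K$ are tame, and they vanish unless their indices belong to $S(x)$. The latter holds because $K$ does not depend on $x_k$ in the range $x_k < N$. To see the former, note that a difference in a coordinate with $x_k \leq 2N$ costs only a factor of $4N$. In coordinates with $x_k > 2N$, we treat $x_k$ as a continuous variable. With $E_k := K^{1/2} e_k e_k^\top K^{1/2}/x_k$, which has norm at most one, differentiation of \eqref{eq:K} gives
\begin{align*}
    x_k \partial_k K = K^{1/2} E_k K^{1/2}, \quad x_k x_l \partial_k \partial_l K = K^{1/2} ( E_k E_l + E_l E_k - 2 \cdot 1\{k = l\} E_k ) K^{1/2}.
\end{align*}
Integrating these over unit steps proves the claim.

By \eqref{eq:domination} and \eqref{eq:K_bounds},
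\begin{align}\label{eq:controlled}
    \| K^{1/2} \Delta_i K^{1/2} \| \leq 2q, \quad \| \Delta_i e_k \|_x \leq 2q \sqrt{L}, \quad \| \Sigma_0 e_k \|_x \leq \sqrt{L}, \quad \| \nu_i \|_x \leq 1.
\end{align}
The first bound implies that $G \Delta_i \tilde{G}$ is tame whenever $G$ and $\tilde{G}$ are. The product rule for differences now shows that $A_i$, $D_k A_i$ and $D_k D_l A_i$ are tame. Consequently, every test function satisfies
\begin{align}\label{eq:f_bound}
    |a^\top f(x, w)| + |a^\top D_l f(x, w)| \lesssim \| a \|_x ( 1 + \| w - \mu_0 \|_x ),
\end{align}
and for $\theta \in \mathcal{E}$,
\begin{align}\label{eq:psi_bound}
    |\Psi_{f, \theta}(x, u, w)| \lesssim ( 1 + \| u - \mu_0 \|_x ) ( 1 + \| w - \mu_0 \|_x ).
\end{align}
In the rest of the proof, $x = x^{(1)}$. Since $\theta^* \in \mathcal{E}$, we have $\Sigma^* \preceq (1 + 2q^{3/2}) B$ and $\| \mu^* - \mu_0 \|_x \leq \sqrt{q}$. Hence $\E^* \| y - \mu_0 \|_x^4 \lesssim 1$.

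For \textit{i)}, let $F(y) := \E \{ f(x, y) \mid y \}$. By \eqref{eq:poisson_derivative}, $\partial_l F = \E ( A e_l + D_l f \mid y )$, so that
\begin{align}\label{eq:R}
    R_f(\theta) = \E^* \{ (y - \mu)^\top F - \langle \Sigma, \nabla F \rangle \}.
\end{align}
This vanishes at $\theta^*$ by \eqref{eq:stein}. Since $\| e_j \|_x^2 \leq x_j$ and $\E^* x_j \leq e^{2L}$, the tameness of $A$ and \eqref{eq:f_bound} show that the coefficients of $\mu_j$ and $\Sigma_{jl}$ in $R_f$ are $\lesssim e^{2L}$.

For \textit{ii)}, let $\ell_j := \lambda_j/3$, and let $u$ be either $u^{(2)}$ or $u^{(3)}$. The bound $|H(m) - \gamma_{\mathrm{E}} - \log(m + 1)| \leq 1/(m + 1)$ and Poisson concentration show that $\E \{ (u_j - y_j)^4 \mid y \}$ is at most $C/\ell_j^2$ if $\ell_j \geq 1$, and at most $C(1 + \log^4 \ell_j)$ otherwise. As $\E(x_j^2 \mid y) = \ell_j + \ell_j^2$, conditional independence and \eqref{eq:K_bounds} give $\E^* \| u - y \|_x^4 \leq C p^2$. The bound on the second moment now follows from \eqref{eq:psi_bound}.

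Integrating $h'$ gives the classical formula
\begin{align*}
    \beta_j := \E(u_j \mid y) - y_j = \int_{\ell_j}^\infty \frac{e^{-t}}{t} \, dt \leq \frac{e^{-\ell_j}}{\ell_j}.
\end{align*}
Therefore,
\begin{align*}
    \E ( \| \beta \|_x^2 \mid y ) \leq \sum_j e^{-3 \ell_j} \sum_{m \geq N} \frac{\ell_j^{m-2}}{(m-1)!} \leq 2^{2-N} \sum_j e^{-3 \ell_j} e^{2 \ell_j} \leq p \, 2^{2-N}.
\end{align*}
Since $\Psi_{f, \theta}$ is affine in each of its last two arguments, $\E(\Psi \mid x, y) = \Psi_{f, \theta}(x, y + \beta, y + \beta)$. By tameness, the difference between this and $\Psi_{f, \theta}(x, y, y)$ is $\lesssim \| \beta \|_x ( 1 + \| y - \mu_0 \|_x + \| \beta \|_x )$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Fix $i$. The assumption says that
\begin{align*}
    Q(f) := \E^* \Big\{ \nu_i^\top f + \langle \Delta_i, A \rangle + \sum_l (\Delta_i e_l)^\top D_l f \Big\} = \E^* \{ \nu_i^\top F + \langle \Delta_i, \nabla F \rangle \}
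\end{align*}
is at most $2 \eta$ in absolute value for every test function, where $F$ is as in \eqref{eq:R}.

Let $f^*$ be the function (F1) with $(\bar{\mu}, \bar{\Sigma}) = \theta^*$. Every point of $\mathcal{E}$ is an affine combination of $\theta_0, \theta_0 + \delta_1, \ldots, \theta_0 + \delta_q$ whose coefficients have absolute sum at most $1 + 2 \sqrt{q}$. Hence $|Q(f^*)| \lesssim \eta$. With $\bar{A}(y) := \E(A_i \mid y)$, the function $F$ that corresponds to $f^*$ and its derivatives are
\begin{align*}
    F &= \bar{A} (y - \mu^*) - \sum_l (\partial_l \bar{A}) \Sigma^* e_l, \\
    \partial_k F &= \bar{A} e_k + \Big\{ (\partial_k \bar{A}) (y - \mu^*) - \sum_l (\partial_l \partial_k \bar{A}) \Sigma^* e_l \Big\}.
\end{align*}
By \eqref{eq:stein}, both $F$ and the expression in braces have mean zero. Thus $Q(f^*) = \E^* \langle \Delta_i, A_i \rangle = \E^* \rho_i^2$, which proves the first bound.

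For $l \in S$, we have $e_l = K^{1/2} b$ with $|b|^2 = B_{ll} + 1/x_l$. As $\mathcal{E}$ is rounded, the entries of all the vectors $\nu_1, \ldots, \nu_q$ are at most $2qL$ in absolute value, so $B_{ll} \lesssim 1$. Hence
\begin{align}\label{eq:high}
    \| \Delta_i e_l \|_x \lesssim \rho_i(x) \quad \mbox{for } l \in S(x).
\end{align}
For $f$ of type (F2) or (F3), tameness, \eqref{eq:controlled} and \eqref{eq:high} show that the terms with $l \in S$ contribute $\lesssim \E^* \rho_i \lesssim \eta^{1/2}$ to $Q(f)$. For (F2), the only other term is $\E^* \| \nu_i \|_x^2$, and the second bound follows.

For (F3), we have $\E^* |\nu_i^\top f| \lesssim \E^* \| \nu_i \|_x \lesssim \eta^{1/4}$. If $l \notin S$, then $D_l f$ vanishes unless $l = k$, in which case it equals $x_k K \Delta_i e_k$. Therefore $\E^* ( x_k 1\{ x_k < N \} \| \Delta_i e_k \|_x^2 ) \lesssim \eta^{1/4}$. The event $x_k \geq N$ is covered by \eqref{eq:high}.
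\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tv}]
\textit{Step 1: return to the full counts.} Let $K^+$ be defined as $K$ but with the threshold $6N$. Given $x$, Hoeffding's inequality shows that, with probability at least $1 - p e^{-N/3}$, we have $x_j^{(1)} \geq x_j/6$ for all $j$ with $x_j \geq 6N$. On this event, $K^+(x) \preceq 6 K(x^{(1)})$ by \eqref{eq:variational}. If $x_k \geq 1$, then the event occurs together with $x_k^{(1)} \geq 1$ with probability at least $1/4$. All quantities in \eqref{eq:thin} are non-decreasing in $K$, so \eqref{eq:thin} holds also for the full counts $x$ and the matrix $K^+$. From now on, $K$, $S$, $\rho_i$ and $\| \cdot \|_x$ refer to the threshold $6N$. The deterministic bounds on $K$ in the proof of Lemma \ref{lem:equations} remain valid.

Let $(\nu, \Delta) := \theta_0 - \theta^*$, which is a combination of the $\delta_i$ with coefficients in $[-1, 1]$. Let $\theta_t = (\mu_t, \Sigma_t) := \theta^* + t (\nu, \Delta) \in \mathcal{C}$ for $t \in [0, 1]$, with distribution $P_t$ and expectation $\E_t$. Put $\gamma := \eta^{1/8}$ and
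\begin{align*}
    G := \Big\{ x : \sum_i \{ \rho_i(x) + \| \nu_i \|_x \} \leq \gamma \Big\}.
\end{align*}
By \eqref{eq:thin} and Markov's inequality, $P_0(G^c) \lesssim \gamma$. Since
\begin{align*}
    \TV(P_0, P_1) = \sum_x \{ P_0(x) - P_1(x) \}_+ \leq P_0(G^c) + \int_0^1 \sum_{x \in G} |\partial_t P_t(x)| \, dt,
\end{align*}
it suffices to show that the last integrand is $\lesssim \gamma$.

\textit{Step 2: bounds along the segment.} Let $\phi_k(x) := 1\{ x_k \geq 1 \} \| \Delta e_k \|_x^2$. By tameness and \eqref{eq:controlled}, $|D_j \phi_k| + |D_j D_l \phi_k| \lesssim 1$. Hence \eqref{eq:price} and \eqref{eq:box} give $|\partial_t \E_t \phi_k| \lesssim \eta$, and \eqref{eq:thin} yields
\begin{align}\label{eq:phi}
    \E_t \phi_k \lesssim \gamma^2 \quad \mbox{for all } t \in [0, 1].
\end{align}
Let $K_t(x)$ be defined as $K(x)$ but with $\Sigma_t$ in place of $B$. We have $B - \Sigma_t = \sum_i \nu_i \nu_i^\top + (1 - t) \Delta$. On $G$, therefore, $\| K^{1/2} (B - \Sigma_t) K^{1/2} \| \leq \gamma^2 + \gamma \leq 1/2$, which gives $K_t \preceq 2K$. Thus, on $G$,
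\begin{align}\label{eq:on_G}
    \| K_t^{1/2} \Delta K_t^{1/2} \|_F \leq 2 \gamma, \qquad |K_t^{1/2} \nu| \leq 2 \gamma, \qquad |K_t^{1/2} \Delta e_k| \leq 2 \| \Delta e_k \|_x.
\end{align}

\textit{Step 3: a formula for the derivative.} Fix $x$ and $t$, and let $\ell(y)$ be the conditional probability of $x$ given $y$. Then $\nabla \log \ell = r := x - \lambda$ and $\nabla^2 \log \ell = - \Lambda$, where $\Lambda := \diag(\lambda_j)$. Put $M := I_p - K_t \Sigma_t$ and define the operators
\begin{align*}
    \mathcal{T}_j g := \{ K_t (y - \mu_t) \}_j \, g + (M \nabla g)_j.
\end{align*}
By \eqref{eq:stein}, $\mathcal{T}_j g$ and $\partial_j g$ have the same mean under $y \sim \mathcal{N}_p(\mu_t, \Sigma_t)$. Also, $\partial_j \mathcal{T}_k g = (K_t)_{jk} g + \mathcal{T}_k \partial_j g$. Hence $\partial_j \partial_k \ell$ has the same mean as $\mathcal{T}_j \mathcal{T}_k \ell - (K_t)_{jk} \ell$. With $s := K_t (y - \mu_t) + M r$, we have
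\begin{align*}
    \mathcal{T}_k \ell = s_k \ell, \qquad \mathcal{T}_j \mathcal{T}_k \ell = ( s s^\top + M K_t - M \Lambda M^\top )_{jk} \, \ell.
\end{align*}
Price's identity now gives $\partial_t P_t(x) = P_t(x) \E_t(Z \mid x)$, where
\begin{align*}
    Z := \nu^\top s + \frac{1}{2} \langle \Delta, s s^\top - K_t \Sigma_t K_t - M \Lambda M^\top \rangle.
\end{align*}
It remains to prove that $\E_t (1_G |Z|) \lesssim \gamma$.

\textit{Step 4: bounding $Z$.} By the definition of $K_t$,
\begin{align*}
    M e_j = K_t v_j + 1\{ j \notin S \} e_j, \qquad v_j := \begin{cases} e_j/x_j, & j \in S, \\ - \Sigma_t e_j, & j \notin S. \end{cases}
\end{align*}
Here $|K_t^{1/2} v_j|$ is at most $x_j^{-1/2}$ in the first case and at most $\sqrt{L}$ in the second. In both cases it is $\lesssim (1 + x_j)^{-1/2}$. Write $y = \mu_t + \Sigma_t^{1/2} \xi$ with $\xi$ standard normal, and define
\begin{align*}
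    W := 1 + |\xi| + \sum_j \frac{|r_j| + \sqrt{\lambda_j}}{\sqrt{1 + x_j}}, \qquad \omega_k := (x_k + \lambda_k) 1\{ k \notin S \}.
\end{align*}
Then $s = K_t \zeta + \sum_{k \notin S} r_k e_k$, where $\zeta := y - \mu_t + \sum_j r_j v_j$ satisfies $|K_t^{1/2} \zeta| \lesssim W$. Also $M \Lambda M^\top = \sum_j \lambda_j (M e_j) (M e_j)^\top$ and $\| K_t^{1/2} \Sigma_t K_t^{1/2} \| \leq 1$. Expanding $Z$ and using \eqref{eq:on_G}, we obtain on $G$
\begin{align}\label{eq:Z}
    |Z| \lesssim \gamma W^2 + W \sum_k \omega_k \| \Delta e_k \|_x + \sum_k \omega_k ( |\nu_k| + |\Delta_{kk}| ) + \sum_{j,k} |\Delta_{jk}| \omega_j \omega_k.
\end{align}

The identity $\E \{ (1 + x_j)^{-1} \mid y \} = (1 - e^{-\lambda_j})/\lambda_j$ gives $\E_t W^2 \lesssim 1$, which handles the first term. Next,
\begin{align}\label{eq:omega}
    \E ( \omega_k + \omega_k^2 \mid y ) \lesssim P(x_k \geq 1 \mid y).
\end{align}
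Indeed, the left side is at most $C \lambda_k$ if $\lambda_k \leq 1$, and it is always at most $2 (6N + \lambda_k)^2 P(x_k < 6N \mid y) \leq C N^2$. By \eqref{eq:omega}, conditional independence and \eqref{eq:box}, the last two sums in \eqref{eq:Z} have mean $\lesssim \eta$.

Finally, as a function of $x_k$, the norm $\| \Delta e_k \|_x$ is non-decreasing, and it is constant in the range $x_k < 6N$ where $\omega_k$ is supported. Conditioning on $y$ and the other counts, we get from \eqref{eq:omega} and \eqref{eq:phi} that
\begin{align*}
    \E_t ( \omega_k^2 \| \Delta e_k \|_x^2 ) \lesssim \E_t \phi_k \lesssim \gamma^2.
\end{align*}
By the Cauchy--Schwarz inequality, the second term of \eqref{eq:Z} has mean $\lesssim \gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Estimate each $\pi_j(\theta^*)$ to within $\varepsilon/(100p)$, and discard the variables whose estimate is below $2 \varepsilon/(100p)$. A discarded variable is given the mean $-L$ and latent variance zero. It is then positive with probability at most $e^{-L} \leq 4 \pi_j(\theta^*)$, where the inequality holds because $y_j \geq -L$ with probability at least $1/2$. The discarded variables thus cost less than $\varepsilon/2$ in total variation. We apply the algorithm to the remaining variables, with fresh observations and the same $N$, and assume that the conclusions of Lemma \ref{lem:box} hold. Choose $C_0$ so that the bound in Lemma \ref{lem:tv} is at most $\varepsilon/2$.

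Let $\mathcal{U} \subset \mathcal{C}$ be the set of points of $\Theta_L$ within distance $e^{-3N}$ of $\theta^*$. We show by induction that $\mathcal{U} \subset \mathcal{E}$ throughout. A separating half-space in Step 1 contains $\mathcal{C}$ and excludes a point with $|z| = 1/(2q)$. It is therefore contained in a half-space $a^\top z \leq 1/(2q)$ with $|a| = 1$, and the corresponding shallow cut retains $\mathcal{U}$.

In Step 2, condition on the past. Apply Lemma \ref{lem:equations}\textit{ii)} and Chebyshev's inequality at the points $\theta_0, \theta_0 + \delta_1, \ldots, \theta_0 + \delta_q$. Since $\hat{R}_f$ and $R_f$ are affine, polynomially many observations ensure that
\begin{align}\label{eq:uniform}
    \sup_{\theta \in \mathcal{E}} |\hat{R}_f(\theta) - R_f(\theta)| \leq \eta/(4q) \quad \mbox{for all test functions } f
\end{align}
with probability at least $1 - N^{-8}$. By Lemma \ref{lem:equations}\textit{i)} and $L \leq N$, we have $|R_f| \leq \eta/(4q)$ on $\mathcal{U}$. So in Step 4, each point $\theta \in \mathcal{U}$ satisfies
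\begin{align*}
    g_f^\top z = \hat{R}_f(\theta) - \hat{R}_f(\theta_0) \leq \eta/(2q) < |g_f|/(2q),
\end{align*}
and this cut also retains $\mathcal{U}$.

The set $\mathcal{U}$ contains $\theta^* + e^{-4N} (\Theta_L - \theta^*)$, and $\Theta_L$ contains a ball of radius $1/2$. Every cut multiplies the volume of $\mathcal{E}$ by at most $e^{-c/q}$, so there are at most $C q^2 N \leq C N^5$ cuts. The total failure probability is thus below $1/N \leq \varepsilon$, provided that the initial screening is done with failure probability $N^{-2}$. When the algorithm stops, $\mathcal{E}$ is rounded, and \eqref{eq:uniform} implies the assumption of Lemma \ref{lem:thin}. Lemma \ref{lem:tv} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:hard}]
We reduce from the NP-complete problem of deciding whether a graph has a vertex cover of size at most $s$ \citep{karp1972}. The graph may be assumed to have more edges than any fixed constant. Replace each edge with three parallel copies, and let $m$ be the total number of copies. Put $p := 3m$, $T := p$ and $d := 2m + s$.

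Let $f_u$, $z_e$ and $\xi_{eu}$ be independent standard normal variables, indexed by the vertices $u$, the copies $e$ and their incidences. For $e = \{u, v\}$, $u < v$, and $t_e \in [0, 1]$, define
\begin{gather*}
    w_{eu} := f_u + \sqrt{t_e} \, \xi_{eu}, \qquad w_{ev} := f_v + \sqrt{1 - t_e} \, \xi_{ev}, \\
    y_{e0} := z_e, \qquad y_{e\pm} := -T \pm T z_e + w_{eu} \pm w_{ev}.
\end{gather*}
Let $\theta(t) \in \Theta_L$ be the resulting parameter. Its only entries that depend on $t$ are
\begin{align*}
    \mathrm{Cov}(y_{e+}, y_{e-}) = -T^2 + 2 t_e - 1.
\end{align*}
We call these entries hidden and the others visible. The instance is $\theta := \theta(1/2, \ldots, 1/2)$, which has integer entries. Note that $y - \mu$ is an invertible linear transformation of $(z, w)$, and the inverse has norm at most $CT$.

We have $\E(x_{e+} x_{e-}) \leq e^{4 - 2T}$, and $|D_j D_k \phi| \leq 4 x_j x_k$ when $|\phi| \leq 1$. By \eqref{eq:price}, it follows that $\TV(P_\theta, P_{\theta(t)}) \leq e^{-p}$ for all $t$. Suppose that a vertex cover of size at most $s$ exists. Choose each $t_e \in \{0, 1\}$ so that the noise vanishes at an endpoint belonging to the cover. Then $w$ is spanned by the $m$ noisy variables and the $f_u$ in the cover. Hence $\theta(t) \in \Theta_{L,d}$.

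Conversely, suppose that $\tilde{\theta} \in \Theta_{L,d}$ satisfies $\TV(P_\theta, P_{\tilde{\theta}}) < 2 p^{-C}$. The variables defining the harmonic moments have second moments $O(L^4)$, so these moments differ by $O(L^2 p^{-C/2})$. For every visible pair, including $j = k$, both latent coordinates exceed $-2$ with probability bounded away from zero, so $\pi_{jk}(\theta) \geq c$. If $C$ is large enough, Lemma \ref{lem:stability} shows that
\begin{align}\label{eq:visible}
    |\tilde{\Sigma}_{jk} - \Sigma_{jk}| \leq p^{-6} \quad \mbox{for all visible entries.}
\end{align}
Match the hidden entries of $\tilde{\Sigma}$ exactly by choosing real numbers $t_e$, not necessarily in $[0, 1]$. In the coordinates $(z, w)$, the matrix $\tilde{\Sigma}$ is then within spectral distance $p^{-2}$ of the block-diagonal matrix with the blocks $I_m$ and
\begin{align*}
    1 1^\top + \diag(\sigma_{eu} : e \ni u), \quad \mbox{one for each vertex } u,
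\end{align*}
where $\sigma_{eu} + \sigma_{ev} = 1$ for $e = \{u, v\}$.

Assign each copy to an endpoint with the smaller value of $\sigma$. Let $V_0$ be the set of vertices to which at least two copies are assigned. Since every edge has three copies, $V_0$ is a vertex cover. If $e$ and $e'$ are assigned to $u$, then positive semi-definiteness of $\tilde{\Sigma}$, applied to $w_{eu} - w_{e'u}$, gives $\sigma_{eu} + \sigma_{e'u} \geq -2 p^{-2}$. So for each $u \in V_0$ we can select an assigned coordinate with $\sigma_{eu} \geq -p^{-2}$.

Consider the principal submatrix formed by the $m$ coordinates $z_e$, the $m$ unassigned coordinates, which have $\sigma \geq 1/2$, and the $|V_0|$ selected coordinates. Within a vertex block, let $\alpha_0$ be the coefficient of the selected coordinate, with $\alpha_0 = 0$ if there is none. The quadratic form of the block is at least
\begin{align*}
    \Big( \alpha_0 + \sum_{i \geq 1} \alpha_i \Big)^2 + \frac{1}{2} \sum_{i \geq 1} \alpha_i^2 - p^{-2} \alpha_0^2 \geq \Big( \frac{1}{4m + 2} - p^{-2} \Big) |\alpha|^2.
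\end{align*}
The submatrix thus stays positive definite under the perturbation. Hence $2m + |V_0| \leq \mathrm{rank}(\tilde{\Sigma}) \leq d$, that is, $|V_0| \leq s$. This proves \textit{i)}.

For \textit{ii)}, run the hypothetical algorithm on observations simulated from $P_\theta$, which can be done in polynomial time up to an exponentially small error. Accept if its output lies in $\Theta_{L,d}$ and satisfies \eqref{eq:visible}. By the preceding argument, we never accept when there is no cover of size at most $s$. If there is one, each simulated observation is exponentially close in distribution to one from a point of $\Theta_{L,d}$, and we accept with probability at least $2/3 - o(1)$. Thus vertex cover would belong to RP.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:censored}]
Let $T := \lceil C p R/\varepsilon \rceil$ for a large constant $C$, and put $y_j := T^2 z_j - T$. From an observation $z_+$, generate $x_j \sim \mathrm{Po}(e^{y_j})$ if $z_j > 0$, and set $x_j = 0$ otherwise. The result is within $p e^{-T}$ of a PLN observation with $L = 2 R T^4$. This error is negligible over polynomially many observations, so Theorem \ref{theo:main} estimates the PLN distribution to within $\varepsilon/2$.

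The sampler draws $x$ from the estimate and decodes it. It returns $0$ in coordinate $j$ if $x_j = 0$, and otherwise returns $(T + \log \Gamma_j)/T^2$ with $\Gamma_j \sim \mathrm{Gamma}(x_j, 1)$. It suffices to show that decoding the exact PLN distribution gives a distribution within $\varepsilon/2$ of that of $z_+$.

On the event $x_j \geq 1$, the transition from $y_j$ to $\log \Gamma_j$ has the density
\begin{align*}
    k(y, \tilde{y}) = \sum_{i \geq 1} i \, P(x_j = i \mid y) P(x_j = i \mid \tilde{y}),
\end{align*}
which is symmetric. Restrict it to the pairs with $y, \tilde{y} \geq T$ and $|y - \tilde{y}| \leq e^{-T/4}$, and let the remaining mass stay at $y$. The product of these kernels is symmetric with respect to Lebesgue measure. It therefore replaces the normal density of $y$ at each point with an average over points within Mahalanobis distance $\sqrt{p} \, e^{R/2 - T/4}$. This changes the distribution of $y$ by $O(p \, e^{R/2 - T/4})$ in total variation.

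Apply the map $y_j \mapsto (T + y_j)_+/T^2$ to the output of the restricted kernel. The result can be coupled to agree with the decoded counts, except in three cases: some $y_j$ lies in $(-T, T + 1)$; some $y_j \leq -T$ gives a positive count; or some $y_j \geq T + 1$ is not decoded to within $e^{-T/4}$. These have probabilities $O(p \sqrt{R}/T)$, $O(p e^{-T})$ and $O(p e^{-T/2})$, respectively, the last by Chebyshev's inequality. The sum of all the errors is below $\varepsilon/2$ if $C$ is large.
\end{proof}

\end{document}
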